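# Worst-case stability of the elastic net estimation for autoregressive time series models

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- The Yule–Walker fit of an autoregression is stable for all data, and it stays stable under a ridge penalty. We ask how much ridge the elastic net needs in order to inherit this guarantee. For the non-adaptive elastic net in Yule–Walker form with $p$ lags, the critical ratio of the ridge parameter to the Lasso parameter has exact order $p^{3/2}$. Our two bounds differ asymptotically by the factor $3/\sqrt2$. For series of unit variance, a fixed pair of parameters is safe at every order if and only if the Lasso threshold is zero or at least $1/4$, whatever the ridge parameter. The $p^{3/2}$ law also governs the large-sample limit of the least squares elastic net in AR($p$)-ARCH(1) models with symmetric innovations, with or without reweighting by consistently estimated variances.

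**Key-Words:**

- *AR-ARCH models; elastic net; Pick matrix; Riesz product; stability; Yule–Walker estimator.*

**AMS Subject Classification:**

- 62J07, 62M10, 42C05.

## 1. INTRODUCTION

The elastic net of [13] combines the Lasso and ridge penalties. Liao and Wang [11], extending [12], proposed an iteratively reweighted adaptive version for conditional heteroscedastic time series, and studied its sign consistency and asymptotic normality. They recommend it for autoregressions because the ridge part keeps correlated lags together.

The ridge part has a second property, which is special to autoregressions. The Yule–Walker fit is always stable, that is, it defines a causal stationary model. A ridge penalty merely adds white noise to the autocovariances, so it preserves stability. It is then natural to ask **how much ridge must be mixed with the Lasso to keep the fitted model stable for all data.**

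Earlier work obtains stability of sparse fits in other ways. In [9] the estimator is constrained to an $\ell_1$ ball, and in [4] a hierarchical group penalty is shown to give stable fits with high probability. Instability caused by an $\ell_1$ loss is treated in [8], and [2] observes numerically that lag-dependent ridge penalties can increase persistence. The closest mathematical result is [5]: optimal polynomial approximants in $\ell^r$, $1<r<\infty$, $r\ne2$, can have zeros inside the unit disc, but not in $|z|\le1/2$. To our knowledge, the trade-off between the two parts of the elastic net has not been determined.

In this paper we show that, for the non-adaptive elastic net in Yule–Walker form, the critical ratio has order $p^{3/2}$. We also determine exactly which fixed penalty levels, and which increasing geometric lag weights, are safe at every order. We then turn to the least squares estimator under ARCH(1) errors.

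Several ideas in the proofs are borrowed. The upper bound starts from the classical device of factoring out one root, see [6] and [10]. A ridge penalty amounts to a lower bound on the spectral density, which is the setting of Steklov's problem on the size of orthogonal polynomials. The use of large spectral masses to produce a polynomial with a peak of height $\sqrt p$ comes from that literature, see [1] and the work of Rakhmanov described there. Pick matrices and Riesz products are classical. The monotonicity argument for ARCH(1) is a version of the one in [7].

Section 2 states the results and Section 3 gives numerical examples. The proofs are in the Appendix.

Throughout, a polynomial $F(z)=\sum_{j=0}^pF_jz^j$ is identified with its coefficient vector. For a real symmetric matrix $G$ we write $\langle F,H\rangle_G=\sum_{i,j=0}^pG_{ij}F_i\overline{H_j}$ and $\|F\|_G^2=\langle F,F\rangle_G$. The subscript is omitted when $G=I$. The symbol $C$ denotes a positive constant that may change from line to line.

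## 2. THE STABILITY OF THE ELASTIC NET FIT

For an autoregression with $p$ lags, one step of the algorithm in [11] minimises

$$\sum_{t=1}^n w_t^2\Big(Y_t-\sum_{j=1}^p\beta_jY_{t-j}\Big)^2+\lambda_n\sum_{j=1}^pv_j|\beta_j|+\gamma_n\sum_{j=1}^pu_j\beta_j^2. \tag{2.1}$$

Put $A(z)=1-\sum_{j=1}^p\beta_jz^j$, $\lambda=\lambda_n/(2n)$ and $\gamma=\gamma_n/n$. After division by $n$, (2.1) becomes

$$\|A\|_G^2+2\lambda\sum_{j=1}^pv_j|\beta_j|+\gamma\sum_{j=1}^pu_j\beta_j^2,\qquad \lambda,\gamma\ge0, \tag{2.2}$$

where $G_{ij}=n^{-1}\sum_tw_t^2Y_{t-i}Y_{t-j}$, $0\le i,j\le p$. We call the minimiser the *fit*. It is *stable* if $A$ has no zero in $|z|\le1$, and *explosive* if $A$ has a zero in $|z|<1$. Since $A(0)=1$, a fit with $\sum_j\beta_j>1$ is explosive. The fit is *plain* if $u_j=v_j=1$ for all $j$, which is the case $\tau_1=\tau_2=0$ of [11].

In the *Yule–Walker form*, $w_t=1$, the series is padded with zeros, and the sum runs over all $t$. For nonzero data, $G$ then belongs to the set $\mathcal T_p$ of positive definite Toeplitz matrices $R=(r_{|i-j|})_{i,j=0}^p$. Conversely, each $R\in\mathcal T_p$ is the autocovariance matrix of a causal AR($p$) process (see [3]), and hence a limit of sample autocovariance matrices. Explosiveness is an open condition, so every explosive example in $\mathcal T_p$ yields explosive finite data sets.

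Our sufficient conditions need less than the Toeplitz structure.

**Assumption (A):**

(A1) $G$ is positive definite, and $\|zB\|_G\ge\|B\|_G$ for every polynomial $B$ of degree less than $p$.

(A2) $v_j\ge0$ for all $j$, and $0<u_1\le\dots\le u_p$.

Matrices in $\mathcal T_p$ satisfy (A1) with equality. The penalty weights may depend on the data. Let

$$\Delta_j=\max\{v_1+\dots+v_{j-1}-v_j,\,0\},\qquad U_p=\frac{p+1}2+\sqrt{\frac{(p+1)^2}4+\frac{p^3-p}{12}}.$$

**Theorem 2.1.** *Let Assumption (A) hold.*

*(1) The fit is stable if its support $S=\{j:\beta_j\neq0\}$ satisfies*
$$\gamma^2u_1\ge\lambda^2\sum_{j\in S}\Delta_j^2/u_j .$$
*In particular, a plain fit with at most $q$ nonzero coefficients is stable if $\gamma\ge\lambda p\sqrt q$.*

*(2) The plain fit is stable if $\gamma\ge U_p\lambda$.*

Our main result is the converse. For even $q$ with $2\le q\le p-3$, let

$$L_{p,q}=\tfrac12(p-q-2)\big(1+\sqrt{q/2}\big).$$

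**Theorem 2.2.** *Let $\lambda>0$ and $\gamma\ge0$.*

*(1) If $\gamma<L_{p,q}\lambda$, there is $R\in\mathcal T_p$ whose plain fit is explosive and has exactly $q$ nonzero coefficients.*

*(2) Let $u_j=1$ and $v_j=\nu^j$ with $1\le\nu<2$. For every sufficiently large $p$ there is $R\in\mathcal T_p$ whose fit is explosive.*

Define the *critical ratio* $\kappa_p$ as the infimum of all $\kappa\ge0$ such that $\gamma\ge\kappa\lambda$ makes the plain fit stable for every $R\in\mathcal T_p$. It is a genuine threshold. Indeed, the fit is unchanged if $(R,\lambda,\gamma)$ is rescaled, or if part of $\gamma I$ is moved into $R$. Hence unstable examples exist at every ratio below $\kappa_p$.

For the next statement, take $q/p\to1/3$ in Theorem 2.2(1), and note that $\Delta_j=0$ when $v_j=\nu^j$ with $\nu\ge2$.

**Corollary 2.1.** *(1) For $p\ge5$ we have $\max_qL_{p,q}\le\kappa_p\le U_p$, and*

$$\frac1{3\sqrt6}\le\liminf_{p\to\infty}\frac{\kappa_p}{p^{3/2}}\le\limsup_{p\to\infty}\frac{\kappa_p}{p^{3/2}}\le\frac1{2\sqrt3}.$$

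*(2) Fix $\lambda>0$, $\gamma\ge0$, $u_j=1$ and $v_j=\nu^j$ with $\nu\ge1$. The fit is stable for all $p$ and all $R\in\mathcal T_p$ if and only if $\nu\ge2$.*

The two theorems also show that the order $p\sqrt q$ is sharp for fits with $q\le p/2$ nonzero coefficients, $q$ even and $p\ge8$. The plain Lasso is always stable for $p\le2$, and it can be explosive for every $p\ge5$. These theorems do not decide the orders 3 and 4, nor the exact constant in Corollary 2.1(1).

The ratio $\gamma/\lambda$ ignores the scale of the data. If the variance is standardised, a large Lasso threshold gives a second route to stability.

**Theorem 2.3.** *Fix $\lambda,\gamma\ge0$. The plain fit is stable for all $p$ and all $R\in\mathcal T_p$ with $r_0=1$ if and only if*
$$\lambda=0\quad\text{or}\quad\lambda\ge1/4 .$$
*For $0<\lambda<1/4$ there are explosive fits, whatever the value of $\gamma$.*

We now return to the least squares criterion (2.1) with conditional heteroscedastic errors.

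**Assumption (B):**

(B1) $Y_t=\sum_{j=1}^p\phi_jY_{t-j}+\varepsilon_t$ is causal and stationary, with $\varepsilon_t=\sigma_tZ_t$ and $\sigma_t^2=\alpha_0+\alpha_1\varepsilon_{t-1}^2$. Here $\alpha_0>0$, $0\le\alpha_1<1$, and the $Z_t$ are i.i.d. and symmetric with variance one. We observe $Y_{-p},\dots,Y_n$.

(B2) Either $w_t=1$, or $w_t^{-2}=\hat\alpha_0+\hat\alpha_1\big(Y_{t-1}-\sum_j\hat\phi_jY_{t-1-j}\big)^2$. In the second case $\hat\phi$, $\hat\alpha_0>0$ and $\hat\alpha_1\ge0$ are strongly consistent pilot estimators.

(B3) The order $p$ is fixed, $\lambda_n/(2n)\to\lambda$ and $\gamma_n/n\to\gamma$.

**Theorem 2.4.** *Consider the plain minimiser of (2.1) under Assumption (B).*

*(1) If $\gamma\ge U_p\lambda$, then almost surely it is stable for all large $n$.*

*(2) If $0\le\kappa<L_{p,q}$ for some admissible $q$, there are $\lambda>0$ and a model (B1), with Gaussian $Z_t$ and $\alpha_1>0$, with the following property. For $\gamma=\kappa\lambda$ and either choice of weights, almost surely the minimiser is explosive for all large $n$.*

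Reweighting destroys the Toeplitz structure, but under ARCH(1) errors the inequality (A1) survives in the limit. We make no such claim for higher ARCH orders, or for weights computed from an inconsistent previous iterate.

The matrices constructed for Theorem 2.2 are nearly singular. The last theorem shows that explosive fits also occur for well-conditioned data and a vanishing Lasso threshold.

**Theorem 2.5.** *Let the errors be as in (B1), with Gaussian $Z_t$, $\alpha_0=1-\alpha_1$ and $3\alpha_1^2<1$. Suppose that $\lambda=\lambda_n/(2n)\to0$, $\sqrt n\,\lambda\to\infty$, and $\gamma=\gamma_n/n$ is bounded. Put $p=\lceil8(1+\gamma)/\lambda\rceil$. There is a sequence of causal AR($p$) models with $\sup_{|z|\le1}|\sum_j\phi_jz^j|\to0$ such that the plain minimiser $\hat\beta$ of (2.1) with $w_t=1$ satisfies*

$$\|\hat\beta-\phi\|_2\xrightarrow{\mathcal P}0\qquad\text{and}\qquad P(\hat\beta\text{ is explosive})\to1 .$$

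The penalties in Theorems 2.4(2) and 2.5 are larger than those allowed by Assumption (A11) of [11], so these results do not conflict with the theorem stated there.

## 3. NUMERICAL EXAMPLES

### 3.1. An explosive Lasso fit with five lags

Take $\gamma=0$, $\lambda=0.019$ and

$$(r_0,\dots,r_5)=(1,\ 0.374,\ -0.328,\ -0.346,\ 0.320,\ 0.986).$$

On symmetric and antisymmetric vectors, $1000R$ reduces to the blocks

$$\begin{pmatrix}1986&694&-674\\694&654&46\\-674&46&1374\end{pmatrix},\qquad\begin{pmatrix}14&54&18\\54&1346&702\\18&702&626\end{pmatrix}.$$

Their leading principal minors are positive, so $R\in\mathcal T_5$. Let $\beta_1=67/1320$, $\beta_5=1255/1320$ and $\beta_2=\beta_3=\beta_4=0$. The residual correlations $r_j-\sum_l\beta_lr_{|j-l|}$ equal $0.019$ exactly at lags 1 and 5. At lags 2, 3 and 4 they are about $-0.0180$, $-0.0175$ and $-0.0180$. Thus $\beta$ is the Lasso fit. It is explosive, because $\beta_1+\beta_5=661/660$.

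### 3.2. The size of the critical ratio

Table 1 lists the bounds from Theorems 2.1 and 2.2, rounded outwards. The orders 44 and 63 are those used in the simulations of [11].

| $p$ | 5 | 12 | 44 | 63 |
|---|---|---|---|---|
| Lower bound | 1 | 8 | 51.7 | 86.1 |
| Upper bound | 3.8 | 19.7 | 109.7 | 179.9 |

Table 1: Bounds for the critical ratio $\kappa_p$.

With 44 lags, a Lasso share $\lambda/(\lambda+\gamma)$ of 0.9% makes the whole Yule–Walker regularisation path stable for all data. A share of 2% does not.

## APPENDIX

For positive definite $G$, the criterion (2.2) is strictly convex. Its minimiser is unique and depends continuously on $(G,\lambda,\gamma)$. It is characterised by the Karush–Kuhn–Tucker (KKT) conditions

$$(GA)_j+\gamma u_jA_j+\lambda v_js_j=0,\qquad |s_j|\le1,\qquad s_jA_j=|A_j|,\qquad 1\le j\le p. \tag{3.1}$$

To a zero $1/\rho$ of $A$ we attach the polynomials $B=A/(1-\rho z)$ and $D=\rho zB=B-A$. The coefficients of $D$ are

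$$D_j=\sum_{l<j}A_l\rho^{\,j-l}=-\sum_{l\ge j}A_l\rho^{\,j-l}. \tag{3.2}$$

In particular $D_0=0$.

**Proof of Theorem 2.1:**

**(I) General weights**

Suppose that $A$ has a zero $1/\rho$ with $|\rho|\ge1$. By Assumption (A), the matrix $M=G+\gamma\,\mathrm{diag}(u_1,u_1,u_2,\dots,u_p)$ satisfies (A1). Hence $\|D\|_M\ge\|B\|_M=\|A+D\|_M$, which means

$$\|A\|_M^2\le-2\,\mathrm{Re}\langle D,A\rangle_M .$$

Put $x^2=\sum_{j\ge1}u_jA_j^2$, and note that $x>0$. Using (3.1), $D_0=0$ and $\|A\|_G>0$, we obtain

$$\gamma(u_1+x^2)<2\lambda\sum_{j=1}^pv_js_j\,\mathrm{Re}\,D_j. \tag{3.3}$$

The second expression in (3.2) gives $s_j\,\mathrm{Re}\,D_j\le-|A_j|+\sum_{l>j}|A_l|$. The sum in (3.3) is therefore at most

$$\sum_{l\in S}\Delta_l|A_l|\le x\Big(\sum_{l\in S}\Delta_l^2/u_l\Big)^{1/2}.$$

Since $u_1+x^2\ge2x\sqrt{u_1}$, it follows that $\gamma^2u_1<\lambda^2\sum_{l\in S}\Delta_l^2/u_l$. This proves (1); for plain weights, $\Delta_l\le p$.

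**(II) The constant $U_p$**

Suppose the plain fit is unstable at $(\lambda,\gamma)$. By part (1) it is stable at $(0,\gamma)$. Let $\lambda'\in(0,\lambda]$ be the smallest Lasso parameter at which it is unstable. The fit at $\lambda'$ is a limit of stable fits, so it has a zero $1/\rho$ with $|\rho|=1$.

For this fit put $e_j=|D_j|$ for $1\le j\le p$, and $e_{p+1}=0$. By (3.2), $e_1=1$ and $|e_j-e_{j+1}|\le|A_j|$. Summation by parts and the Cauchy–Schwarz inequality give

$$\sum_{j=1}^pe_j=\frac{p+1}2+\sum_{j=1}^p\Big(j-\frac{p+1}2\Big)(e_j-e_{j+1})\le\frac{p+1}2+x\sqrt{\frac{p^3-p}{12}}.$$

The inequality $2(a+bx)\le(a+\sqrt{a^2+b^2})(1+x^2)$ shows that $2\sum_je_j\le U_p(1+x^2)$. Now (3.3) yields $\gamma<U_p\lambda'\le U_p\lambda$. $\square$

**Proof of Theorem 2.2:** We choose the explosive polynomial first, and then solve the KKT conditions for the autocovariances.

**(I) Solving for the autocovariances**

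Let $A=\prod_{i=1}^p(1-\rho_iz)$ be a real polynomial. Assume that the $\rho_i$ are nonzero and distinct, and that $\rho_i\bar\rho_l\ne1$ for all $i,l$. Let $B^{(i)}$ and $D^{(i)}$ be the polynomials attached to $\rho_i$. Put $\rho_0=0$, $B^{(0)}=A$ and $D^{(0)}=0$. The polynomials $B^{(1)},\dots,B^{(p)}$ are multiples of a Lagrange basis, and $A$ has degree $p$. Hence $B^{(0)},\dots,B^{(p)}$ form a basis of $\mathbb C^{p+1}$.

Given real numbers $a,g_1,\dots,g_p$, consider the following linear equations for a real symmetric Toeplitz matrix $R$:

$$\langle A,A\rangle_R=a,\qquad (RA)_j=-g_j,\quad1\le j\le p. \tag{3.4}$$

Put $f_i=\sum_{j\ge1}D^{(i)}_jg_j$. Any solution satisfies $\langle D^{(i)},A\rangle_R=-f_i$. The Toeplitz property gives

$$\langle D^{(i)},D^{(l)}\rangle_R=\rho_i\bar\rho_l\langle B^{(i)},B^{(l)}\rangle_R,$$

where both sides vanish if $i=0$ or $l=0$. Expanding $B^{(i)}=A+D^{(i)}$, we find the Pick matrix

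$$\langle B^{(i)},B^{(l)}\rangle_R=\frac{a-f_i-\bar f_l}{1-\rho_i\bar\rho_l},\qquad0\le i,l\le p. \tag{3.5}$$

In particular, $a=0$ and $g=0$ force $R=0$. As (3.4) has $p+1$ equations in $p+1$ unknowns, it always has a unique solution. That solution is positive definite exactly when the matrix (3.5) is.

**(II) The explosive polynomial**

Write $q=2d+2$, and set

$$P(z)=1+c(z+\dots+z^d),\qquad c=\frac1{1+\sqrt{1+d}},\qquad P^*(z)=z^pP(1/z).$$

A direct calculation gives

$$P(1)/\|P\|^2=\tfrac12\big(1+\sqrt{1+d}\big). \tag{3.6}$$

We have $(1-z)P(z)=1-(1-c)z-cz^{d+1}$ and $0<c<1$. In $|z|\le1$ this vanishes only at $z=1$, so $P$ has no zero there.

Thus $\Theta=P^*/P$ is a Blaschke product of degree $p$, and $z\Theta'(z)/\Theta(z)>0$ on the unit circle. The polynomial $Q=P-P^*$ therefore has $p$ distinct zeros $\zeta_1=1,\zeta_2,\dots,\zeta_p$, all on the circle.

Choose $\theta>1$ such that $\theta\,\mathrm{Re}\,\zeta_i<1$ for $i\ge2$. For small $\delta>0$ let

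$$A=(1-\delta\theta z)P-(1-\delta)P^*.$$

Then $A(0)=1$ and $A(1)=\delta(1-\theta)P(1)<0$, so $A$ is explosive. Its zeros $z_i(\delta)=1/\rho_i$ solve $(1-\delta)\Theta(z)=1-\delta\theta z$. By the implicit function theorem, $z_i(0)=\zeta_i$ and

$$\frac{d}{d\delta}|z_i(\delta)|\Big|_{\delta=0}=\frac{1-\theta\,\mathrm{Re}\,\zeta_i}{\zeta_i\Theta'(\zeta_i)}.$$

Consequently, for small $\delta>0$,

$$|\rho_1|>1,\qquad|\rho_i|<1\quad(i\ge2),\qquad\text{and}\qquad\rho_i\to\bar\zeta_i\quad\text{as }\delta\to0. \tag{3.7}$$

In particular, part (I) applies to $A$.

The coefficient $A_j$ is positive for $0\le j\le d$. It is negative for $j=d+1$ and for $j\ge p-d$, and it is zero otherwise. So exactly $q$ lags are active. Let $s_j=-1$ for $j=d+1$ and for $j\ge p-d$, and let $s_j=1$ for all other $0\le j\le p$. This vector satisfies the sign conditions in (3.1).

Take $g_j=\gamma A_j+\lambda v_js_j$ in (3.4). The resulting $R$ satisfies the KKT conditions with $u_j=1$, whatever the value of $a$. It remains to make $R$ positive definite.

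**(III) Positive definiteness**

Let $F_i=\lim_{\delta\to0}\mathrm{Re}\,f_i$. We claim that it suffices to have

$$F_1>\max\{0,F_2,\dots,F_p\}. \tag{3.8}$$

Indeed, fix $a$ strictly between $2\max\{0,F_2,\dots,F_p\}$ and $2F_1$. By (3.7), the numerator and the denominator of each diagonal entry of (3.5) with $i\ge1$ have the same sign, and these entries tend to $+\infty$. The off-diagonal entries stay bounded, because the $\zeta_i$ are distinct. The $(0,0)$ entry equals $a>0$. Taking the Schur complement of that entry shows that (3.5) is positive definite for small $\delta$.

We verify (3.8) for plain weights. At $\delta=0$, let $D$ be attached to a zero $\zeta$ of $Q$, and put $H=D+Q/2$. Averaging the two expressions in (3.2) gives

$$H_j=\frac12\sum_{l=0}^p\mathrm{sign}(j-l)\,Q_l\,\zeta^{\,l-j}.$$

Since $Q_{p-l}=-Q_l$, we have $H_{p-j}=\overline{H_j}$. Hence every real vector $y$ with $y_{p-j}=-y_j$ satisfies $\mathrm{Re}\langle H,y\rangle=0$, that is,

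$$\mathrm{Re}\langle D,y\rangle=-\tfrac12\langle Q,y\rangle. \tag{3.9}$$

Let $J=\{d+2,\dots,p-d-2\}$, which has $p-q-1\ge2$ elements. Both $y=Q$ and $y=s-\mathbf 1_J$ are antisymmetric in the above sense. For these two vectors, $\langle Q,y\rangle$ equals $2\|P\|^2$ and $2P(1)$, respectively. For $j\in J$, (3.2) gives $D_j=\bar\zeta^{\,j}P(\zeta)$. By (3.9),

$$F_i=-\gamma\|P\|^2-\lambda P(1)+\lambda\,\mathrm{Re}\Big(P(\zeta_i)\sum_{j\in J}\bar\zeta_i^{\,j}\Big).$$

For $i\ge2$ we have $|P(\zeta_i)|\le P(1)$ and $|\sum_{j\in J}\bar\zeta_i^{\,j}|<|J|$, so $F_i<F_1$. Finally,

$$F_1=\lambda(p-q-2)P(1)-\gamma\|P\|^2,$$

and by (3.6) this is positive exactly when $\gamma<L_{p,q}\lambda$. This proves part (1).

For part (2), take $d=0$ and $p\ge5$. Then $Q=1-z^p$, and $D_j=\bar\zeta^{\,j}$ for $1\le j\le p$. Therefore

$$F_i=\lambda\Big\{(v_{p-1}-v_1)\,\mathrm{Re}\,\zeta_i+\sum_{j=2}^{p-2}v_j\,\mathrm{Re}\,\zeta_i^{\,j}-v_p\Big\}-\gamma .$$

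Since $v_{p-1}\ge v_1$ and $v_2,v_3>0$, this is largest only at $\zeta_i=1$. For $1\le\nu<2$,

$$F_1=\lambda\Big(\sum_{j=2}^{p-1}\nu^j-\nu-\nu^p\Big)-\gamma\to\infty\qquad\text{as }p\to\infty .$$

Thus (3.8) holds for all large $p$. $\square$

**Proof of Theorem 2.3:**

**(I) Sufficiency**

The case $\lambda=0$ follows from Theorem 2.1. For $\lambda\ge1/4$, multiply (3.1) by $A_j$ and sum over $j$. This gives the standard identity

$$\lambda\|\beta\|_1+\gamma\|\beta\|_2^2=-\langle A,A-1\rangle_R=\tfrac14r_0-\|A-\tfrac12\|_R^2<\tfrac14 .$$

Hence $\|\beta\|_1<1$, and the fit is stable.

**(II) Necessity**

Let $0<\lambda<1/4$. Put $k_i=5^{i-1}$ for $1\le i\le N$, and $p=k_N$. Let $r_k$ be the Fourier coefficients of the Riesz product $\prod_{i=1}^N(1+\cos k_i\omega)$. This function is positive almost everywhere and has mean one, so $R\in\mathcal T_p$ and $r_0=1$.

Each integer $k$ with $|k|\le p$ has a unique expansion $k=\sum_{i=1}^Ne_ik_i$ with digits $e_i\in\{-2,\dots,2\}$. If some digit is $\pm2$, then $r_k=0$. Otherwise $r_k=2^{-\ell}$, where $\ell$ is the number of nonzero digits.

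Define

$$b=\frac{(2-4\lambda)N}{N+3+4\gamma}<2,\qquad\beta_{k_i}=b/N,$$

and set all other coefficients to zero. We check the KKT conditions for the residual correlations $(RA)_k=r_k-(b/N)\sum_ir_{k-k_i}$, $1\le k\le p$. There are three cases.

*The lag $k$ is one of the $k_i$.* Then
$$(RA)_k-\gamma\beta_k=\frac12-\frac bN\Big(1+\frac{N-1}4+\gamma\Big)=\lambda .$$

*Some digit of $k$ is $\pm2$.* Then $r_k=0$. At most one term $r_{k-k_i}$ is nonzero, and it is at most $1/2$. Hence $|(RA)_k|\le1/N$.

*All digits are $0$ or $\pm1$, and $\ell\ge2$.* Let $\ell_+$ be the number of digits equal to $1$. The ratio $r_{k-k_i}/r_k$ is $1/2$, $2$ or $0$ according as $e_i$ is $0$, $1$ or $-1$. Using $\ell2^{-\ell}\le1/2$, we obtain
$$|(RA)_k|=2^{-\ell}\Big|1-\frac b2+\frac bN\Big(\frac\ell2-2\ell_+\Big)\Big|\le\frac14\Big(1-\frac b2\Big)+\frac3{2N}.$$

As $N\to\infty$ we have $b\to2-4\lambda$, so the last bound tends to $\lambda/2$. For large $N$, therefore, (3.1) holds and $\sum_j\beta_j=b>1$. $\square$

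**Proof of Theorem 2.4:**

**(I) The limiting criterion**

The process is ergodic and has finite variance. For $w_t=1$, the matrix in (2.2) converges almost surely to the autocovariance matrix $R\in\mathcal T_p$.

For estimated weights, $w_t^2Y_{t-i}Y_{t-j}$ is continuous in the pilot parameters. Near their true values it is bounded in modulus by $2|Y_{t-i}Y_{t-j}|/\alpha_0$. By the uniform ergodic theorem, the matrix converges almost surely to $G_{ij}=\mathrm E(Y_{t-i}Y_{t-j}/\sigma_t^2)$.

Let $\Psi(z)=(1-\sum_j\phi_jz^j)^{-1}$. Given all the $|Z_s|$, the variables $\sigma_s$ are fixed and the $\varepsilon_s$ are independent and symmetric. Hence

$$\|F\|_G^2=\sum_{i\ge0}m_i\,|(F\Psi)_i|^2,\qquad m_i=\mathrm E\big(\varepsilon_0^2/\sigma_i^2\big)\in(0,\infty). \tag{3.10}$$

Both limiting matrices are positive definite, so the minimisers converge. Stability and explosiveness are open conditions. It therefore suffices to study the two limiting fits.

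**(II) Stability**

We show that $m_1\le m_2\le\cdots$. The sequence $X_t=\varepsilon_t^2$ is a stationary Markov chain, with $X_t=(\alpha_0+\alpha_1X_{t-1})Z_t^2$. Fix $i\ge1$. The function $h(x)=\mathrm E(\sigma_i^{-2}\mid X_0=x)$, computed from this recursion, is bounded and nonincreasing. Its primitive $K$ is concave, so

$$K(X_0)-K(X_1)\le h(X_1)(X_0-X_1).$$

Taking expectations gives $0\le\mathrm E\{X_0h(X_1)\}-\mathrm E\{X_1h(X_1)\}=m_{i+1}-m_i$.

Since $(A\Psi)_0=1$, replacing $m_0$ by $m_1$ in (3.10) changes the criterion only by a constant. After this replacement the whole sequence $(m_i)$ is nondecreasing, so (A1) holds. Theorem 2.1(2) applies to both limiting fits, which proves (1).

**(III) Explosiveness**

Take $R$ from Theorem 2.2(1). Rescale $(R,\lambda,\gamma)$ so that the causal AR($p$) model with autocovariance matrix $R$ has innovation variance one. Drive this model by Gaussian ARCH(1) errors with $\alpha_0=1-\alpha_1$. The unweighted limiting matrix is then $R$.

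For the weighted limit, $m_0=1$, and for $i\ge1$,

$$1-\alpha_1\mathrm E\varepsilon_0^4\le m_1\le m_i\le1/\alpha_0 .$$

Moreover $\mathrm E\varepsilon_0^4=3(1-\alpha_1^2)/(1-3\alpha_1^2)$ for small $\alpha_1$. By (3.10), $G\to R$ as $\alpha_1\to0$. Both limiting fits are thus explosive for small $\alpha_1>0$. $\square$

**Proof of Theorem 2.5:**

**(I) The model**

Let $\xi_1,\dots,\xi_p$ be independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. Put $F(z)=\sum_j\xi_jz^j$. The $\xi_j$ are bounded and centred, so

$$\mathrm E\sup_{|z|\le1}|F(z)|^4\le2p\,\mathrm E\|F^2\|^2\le Cp^3 .$$

For large $p$ we can therefore fix a realisation with $\sup_{|z|\le1}|F|\le Cp^{3/4}$ and with at least $p/4$ entries equal to $2$.

Set $\phi_j=\lambda\xi_j$. Since $\lambda p$ is bounded, $\sup_{|z|\le1}|\sum_j\phi_jz^j|\le Cp^{-1/4}\to0$. For large $n$ the model is causal, and its transfer function $\Psi$ tends to $1$ uniformly on the unit circle.

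**(II) The sample moments**

Let $\hat\Gamma_{ij}=n^{-1}\sum_tY_{t-i}Y_{t-j}$ and $\eta_j=n^{-1}\sum_tY_{t-j}\varepsilon_t$ for $1\le i,j\le p$. By symmetry, the products $\varepsilon_a\varepsilon_b$ with $a<b$ are uncorrelated. Also $\mathrm{Cov}(\varepsilon_a^2,\varepsilon_b^2)=\alpha_1^{|a-b|}\mathrm{Var}(\varepsilon_0^2)$. Hence

$$\mathrm{Var}\Big(\sum_{a,b}K_{ab}\varepsilon_a\varepsilon_b\Big)\le C\sum_{a,b}K_{ab}^2$$

for every absolutely summable array $K$.

The variable $n\hat\Gamma_{ij}$ has this form, with $K$ of rank at most $n$ and operator norm at most $\sup_{|z|=1}|\Psi|^2$. Thus $\mathrm{Var}\,\hat\Gamma_{ij}\le C/n$. The same bound with a single observation gives $\mathrm EY_t^4\le C$.

Since $p=o(\sqrt n)$ and $\|\mathrm E\hat\Gamma-I\|_2\to0$, we obtain $\|\hat\Gamma-I\|_2\xrightarrow{\mathcal P}0$. The summands of $\eta_j$ are martingale differences, so $\|\eta\|_2=O_p(\sqrt{p/n})=o_p(\lambda\sqrt p)$.

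**(III) The fit**

Let $\beta_j^*=\lambda/(1+\gamma)$ if $\xi_j=2$, and $\beta_j^*=0$ otherwise. Then $\phi-(1+\gamma)\beta^*$ is a subgradient of $\lambda\|\cdot\|_1$ at $\beta^*$. By the KKT conditions, $\hat\Gamma(\phi-\hat\beta)+\eta-\gamma\hat\beta$ is a subgradient at $\hat\beta$. Monotonicity of subgradients yields

$$\lambda_{\min}(\hat\Gamma)\,\|\hat\beta-\beta^*\|_2\le\|\hat\Gamma-I\|_2\,\|\phi-\beta^*\|_2+\|\eta\|_2=o_p(\lambda\sqrt p),$$

where we used $\|\phi-\beta^*\|_2\le2\lambda\sqrt p$. As $\lambda\sqrt p\to0$, it follows that $\|\hat\beta-\phi\|_2\xrightarrow{\mathcal P}0$. Moreover $\|\hat\beta-\beta^*\|_1=o_p(\lambda p)=o_p(1)$, whereas

$$\sum_j\beta_j^*\ge\frac{\lambda p}{4(1+\gamma)}\ge2 .$$

Hence $\sum_j\hat\beta_j>1$ with probability tending to one. $\square$
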